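# Sharper Bounds and Point Identification for the Outcome Test with Finitely Many Risk Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent causal analysis of the outcome test bounds the probability of necessity, the share of minority searches that occurred because of race. The bound assumes no anti-White bias and equal hit rates among motorists who would be searched regardless of race, or known limits on the failure of these conditions. Its upper endpoint is always one. I show that the same binary outcome reveals more when hit rates are tabulated by officer and context. I assume that stops fall into $k$ latent types with distinct contraband risks, and that officer and context do not interact in determining the types of those searched. For almost all parameter values, $2k-1$ officers and $2k-1$ contexts then identify the distribution of risk among searched motorists. This gives a sharp lower bound that strictly exceeds the existing one whenever the latter is positive, at every value of the sensitivity parameters. If, in addition, type accounts for confounding and context rescales each officer's search propensities by a common factor, the assumption of equal hit rates can be dropped. Absent anti-White bias, the probability of necessity is then generically point identified, and $2k-1$ contexts are also necessary. I give its sharp identified interval when anti-White bias is unrestricted.

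## 1 Introduction

A hit rate is an average. When six in ten searches recover contraband, it may be that six in ten of the motorists were certain to carry it and the rest were certainly innocent. It may equally be that all of them posed a similar, moderate risk. The difference matters for measuring discrimination. A few searches of plainly innocent motorists can explain a shortfall in the minority hit rate. If no searched motorist is plainly innocent, the same shortfall requires many more discriminatory searches.

Since Becker (1971), outcome tests have mostly been used to compare decision standards across groups (Knowles et al., 2001; Anwar and Fang, 2006; Simoiu et al., 2017). The article on which I build, hereafter OT, instead treats the outcome as a negative control and bounds the probability that a searched minority motorist would have gone unsearched if perceived as White. Its main results, Propositions 5 and 6, have three limitations. The lower bound allows discriminatory searches to be wholly unproductive. The upper bound is trivial. And the analyst must rule out inframarginality among the always-searched, or supply its magnitude. OT traces these limitations to the binary outcome, and leaves tighter bounds and point identification to future work with more proxies.

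OT's bounds are sharp, so any improvement needs more structure. The structure I add uses no new outcome. I arrange hit rates in a table with officers as rows and contexts, such as shifts or seasons, as columns. I assume $k$ latent risk types and no three-way interaction between officer, context and type among the searched. Officers need not be randomly assigned, hold calibrated beliefs, or rank motorists alike.

Section 2 states the model. Section 3 shows that, for almost all parameter values, a table with $2k-1$ rows and columns determines the risks and their distribution in every cell, and that no smaller square table does. Section 4 uses this distribution to sharpen both of OT's propositions. Section 5 replaces the restriction on inframarginality with a restriction on search propensities and obtains generic point identification. Section 6 discusses related work, and Table 1 summarizes the results.

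| Result | Anti-White bias | Pure inframarginality | Added structure | Identified set |
|---|---|---|---|---|
| OT, Propositions 5–6 | absent or bounded | absent or bounded | none | $[\theta_{\rm OT},1]$ |
| Proposition 2 | as in OT | as in OT | Assumptions 3–4 | $[\theta_*,1]$, with $\theta_*>\theta_{\rm OT}$ if $\theta_{\rm OT}>0$ |
| Proposition 3 | absent | no bound imposed | Assumptions 3–5 | a point |
| Proposition 3 | unrestricted | no bound imposed | Assumptions 3–5 | an explicit interval |

**Table 1: What is learned about the probability of necessity.** The last three rows hold for almost all parameter values, given at least $2k-1$ officers and $2k-1$ contexts.

## 2 Causal Model

I work in OT's model. A stop has perceived race $R\in\{0,1\}$, with $1$ denoting a minority motorist, and other features $V$, which may be confounded with $R$. The search decision and the discovery of contraband are
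$$D\leftarrow f_D(R,V,U_D),\qquad Y\leftarrow f_Y(D,V,U_Y).$$
Write $D(r)$ for the decision under perceived race $r$, and $Y^*$ for the outcome were a search conducted, so that $Y=DY^*$. A stop is *always-searched* (AS) if $D(0)=D(1)=1$, and *anti-White* (AW) if $D(0)=1$ and $D(1)=0$.

The observed part of $V$ is the cell $X=(j,z)$, which records the officer $j\le J$ and the context $z\le M$. Further covariates can be handled by stratification. The analyst knows the law of $(R,X,D,Y)$, and searches of both races occur with positive probability in every cell. Let $s_{rjz}$ and $h_{rjz}$ be the search rate and the hit rate. I drop the cell index when the cell is fixed. The targets are
$$\theta(x)=\Pr(D(0)=0\mid D=1,R=1,X=x),\qquad \theta=E[\theta(X)\mid D=1,R=1].$$

### 2.1 The Existing Bound

Let $a_r=\Pr(Y^*=1\mid \mathrm{AS},R=r,X=x)$. OT makes two assumptions.

**Assumption 1 (No anti-White bias)** *$D(1)\ge D(0)$ almost surely.*

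**Assumption 2 (No pure inframarginality)** *$a_1=a_0$ in every cell.*

OT's sensitivity analysis fixes $\eta,\rho\in[0,1)$ and requires only that, in every cell,
$$\Pr(\mathrm{AW}\mid D=1,R=0,X=x)\le\eta,\qquad (1-\rho)a_0\le a_1\le a_0. \tag{1}$$
The restriction on $a_1$ is vacuous if no minority stop is always-searched. Under (1), OT's sharp interval for $\theta(x)$ is $[\theta_{\rm OT}(x),1]$, where
$$\theta_{\rm OT}(x)=1-\min\left\{1,\ \frac{(1-\eta)h_1}{(1-\rho)(h_0-\eta)},\ \frac{(1-\eta)(1-h_1)}{1-h_0-\eta}\right\}. \tag{2}$$
A ratio with a nonpositive denominator is read as $+\infty$. Assumptions 1 and 2 correspond to $\eta=\rho=0$.

### 2.2 Risk Types

I add two assumptions.

**Assumption 3 (Risk types)** *For a given $k\ge2$, there are an unobserved type $L=L(V)\in\{1,\dots,k\}$ and unknown risks $0<g_1<\dots<g_k<1$ such that*
$$\Pr(Y^*=1\mid L=l,R,X,D(0),D(1))=g_l.$$

This is the negative control property, imposed on a finite summary of $V$. Once type is known, neither race nor the decision says more about contraband.

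**Assumption 4 (No three-way interaction)** *There are positive numbers $b_{rjl}$ and $w_{rzl}$ such that*
$$\pi_{rjz}(l):=\Pr(L=l\mid D=1,R=r,X=(j,z))=\frac{b_{rjl}\,w_{rzl}}{\sum_i b_{rji}\,w_{rzi}}.$$

To interpret Assumption 4, let $w_{rzl}$ be the volume of type $l$ traffic of race $r$ in context $z$. Let $b_{rjl}$ be officer $j$'s tendency to stop and then search such a motorist. Both may depend on race in any way, so stops may themselves be discriminatory. Any factor depending only on $(r,j,z)$ cancels, so deployment, hours on patrol and overall zeal are unrestricted. What is excluded is an officer whose relative attention to the types changes between contexts in a way that colleagues' attention does not.

Throughout, a statement holds *generically* if it holds outside a set of parameter values of Lebesgue measure zero.

## 3 Hit Rates Reveal the Distribution of Risk

Fix a race and suppress its index. Let $\mathcal P$ be the set of pairs $\psi=(g,\pi)$ allowed by Assumptions 3 and 4. Normalizing $b_{jk}=w_{zk}=b_{1l}=1$ leaves
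$$N=(k-1)(J+M)+1$$
free parameters. The table of hit rates is $H(\psi)$, where
$$H(\psi)_{jz}=\sum_l g_l\,\pi_{jz}(l)=\frac{\sum_l g_l\,b_{jl}w_{zl}}{\sum_l b_{jl}w_{zl}}. \tag{3}$$
The closure $\overline{\mathcal P}$ is compact. It contains every model with fewer types, since a type can be split into copies of equal risk.

**Proposition 1 (Identification of risk)** *Suppose Assumptions 3 and 4 hold.*

*(i) If $J,M\ge 2k-1$, then for generic $\psi\in\mathcal P$ there is a finite constant $C_\psi$ such that*
$$\|\psi'-\psi\|\le C_\psi\,\|H(\psi')-H(\psi)\|\qquad\text{for all }\psi'\in\overline{\mathcal P}. \tag{4}$$
*In particular, the table of hit rates identifies $g$ and every $\pi_{jz}$, and $k$ is the smallest number of types that fits it.*

*(ii) If $(J-k+1)(M-k+1)\le(k-1)^2$, and in particular if $J,M\le 2k-2$, then a generic $\psi$ shares its table with a continuum of other points of $\mathcal P$.*

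**Proof.** See Appendix A.1. ∎

Genericity is asked only of the true parameter. The competitors in (4) may be arbitrarily degenerate. Under the conditions of part (i) the model is also refutable, because the table has at least $2k-2$ more entries than there are parameters.

Inequality (4) bears on estimation. If $\hat\psi$ minimizes $\|H(\psi')-\hat h\|$ over $\overline{\mathcal P}$ for an estimated table $\hat h$, the triangle inequality gives
$$\|\hat\psi-\psi\|\le 2C_\psi\|\hat h-H(\psi)\|.$$
The estimator therefore inherits the rate of the sample hit rates, and a small departure from the model produces a proportionally small error.

With two types, the identification can be carried out by hand.

**Example 1** Three officers work in three contexts, with minority hit rates
$$\begin{pmatrix}0.44&0.50&0.60\\0.50&0.60&0.70\\0.60&0.70&0.76\end{pmatrix}.$$
For $k=2$, Assumption 4 says that the odds $(h_{jz}-g_1)/(g_2-h_{jz})$ form a matrix of rank one. Take a $2\times2$ block, and let $P$ and $Q$ be the monic quadratics whose roots are its two diagonal and its two off-diagonal entries. Rank one means $P(g_1)Q(g_2)=P(g_2)Q(g_1)$. So $Q(g_2)P-P(g_2)Q$ vanishes at both risks. If $P\ne Q$, it follows that $(g_1+g_2,\,g_1g_2)$ lies on the line through the (sum, product) pairs of the roots of $P$ and $Q$.

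The upper-left block gives the line through $(1.04,0.264)$ and $(1,0.25)$. The lower-right block gives the line through $(1.36,0.456)$ and $(1.4,0.49)$. These meet only at $(1.2,0.32)$. Hence $g=(0.4,0.8)$, and in the central cell each type accounts for half of the minority searches.

## 4 Sharper Bounds on the Probability of Necessity

Fix a cell, and let $G$ take the value $g_l$ with probability $\pi_1(l)$. This is the risk of a searched minority motorist. Let $\mu^-$ and $\mu^+$ be the smallest and largest values of $\sum_l q(l)g_l$ over probability vectors $q$ with $(1-\eta)q\le\pi_0$. They are the mean risks of searched White motorists after a fraction $\eta$ is trimmed from the top and from the bottom, respectively. Put
$$\underline a=(1-\rho)\mu^-,\qquad \overline a=\mu^+.$$
When $\eta=\rho=0$, both equal $h_0$.

**Proposition 2 (Sharp bounds with identified risk)** *Suppose Assumptions 3 and 4 and restriction (1) hold. Suppose $(g,\pi_0,\pi_1)$ is identified, as it is generically when $J,M\ge2k-1$. Define*
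$$\theta_*(x)=1-\min\left\{1,\ \inf_{0\le t<\underline a}\frac{E(G-t)_+}{\underline a-t},\ \inf_{\overline a<t\le1}\frac{E(t-G)_+}{t-\overline a}\right\}. \tag{5}$$

*(i) The identified set for $\theta(x)$ is $[\theta_*(x),1]$. The identified set for $\theta$ is $\big[E[\theta_*(X)\mid D=1,R=1],\,1\big]$.*

*(ii) For all $\eta,\rho\in[0,1)$, $\theta_*(x)\ge\theta_{\rm OT}(x)$. The inequality is strict whenever $\theta_{\rm OT}(x)>0$.*

**Proof.** See Appendix A.2. ∎

Suppose the minority hit rate is the lower one and $\eta=\rho=0$. OT's bound counts how many *misses* must be removed from the minority searches to reach the White hit rate. This is the choice $t=0$ in (5). Under Assumption 3, however, the discriminatory searches cannot all be misses, because even the least suspicious type sometimes carries contraband. The bound (5) counts how many *low-risk searches* must be removed, which is a larger number.

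In Example 1, let the White odds of the high-risk type be three times the minority odds in every cell. The central cell then has $h_0=0.7$ and $h_1=0.6$. OT's bound is $1/7$. Formula (5) is attained at $t=0.4$ and gives $1-0.2/0.3=1/3$.

The gain can be arbitrarily close to one. With two types, $\eta=\rho=0$ and $h_1<h_0$, formula (5) equals $1-\pi_1(2)/\pi_0(2)$ whatever the risks, while (2) tends to zero as $g_1$ approaches $g_2$.

## 5 Point Identification with Inframarginality

Proposition 2 still needs a limit on inframarginality, and its upper endpoint is still one. Search rates address both problems under one more assumption.

**Assumption 5 (Proportional search propensities)** *There are positive numbers $c_{jz}$ and $d_{rjl}$ such that, for all $r,r'\in\{0,1\}$,*
$$\Pr(D(r)=1\mid L=l,R=r',X=(j,z))=c_{jz}\,d_{rjl}=:\phi_{rjz}(l)<1.$$

This assumption has two parts. First, type and cell account for the confounding between race and the decision, as the latent confounder does in proximal causal inference. Second, each officer may search more heavily in some contexts than in others, but by a factor common to both races and all types. The numbers $d_{rjl}$ are otherwise free and need not increase with risk.

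Given Assumption 5, Assumption 4 is equivalent to
$$p_{rjz}(l):=\Pr(L=l\mid R=r,X=(j,z))\ \propto\ m_{rjl}\,w_{rzl},$$
where $m_{rjl}=b_{rjl}/d_{rjl}$ describes whom the officer stops. In this section, genericity refers to $(g,m,w,d,c)$, with the law of $(R,X)$ held fixed.

By Bayes' rule, $c_{jz}\,p_{rjz}(l)=s_{rjz}\,\pi_{rjz}(l)/d_{rjl}$. Summing over types gives
$$s_{0jz}\sum_l\frac{\pi_{0jz}(l)}{d_{0jl}}\;=\;c_{jz}\;=\;s_{1jz}\sum_l\frac{\pi_{1jz}(l)}{d_{1jl}}. \tag{6}$$
Once hit rates have revealed $\pi$, each context supplies one linear equation in the officer's $2k$ unknowns $1/d_{rjl}$.

**Proposition 3 (Identification without Assumption 2)** *Suppose Assumptions 3–5 hold.*

*(i) If $J,M\ge2k-1$, then generically $g$, $\pi$, $p$ and $\phi$ are identified, and the identified set for $\theta(x)$ is*
$$\left[\ \sum_l\pi_1(l)\Big(1-\frac{\phi_0(l)}{\phi_1(l)}\Big)_+,\ \ \sum_l\pi_1(l)\min\Big\{1,\frac{1-\phi_0(l)}{\phi_1(l)}\Big\}\right]. \tag{7}$$
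*If Assumption 1 is also imposed, then $\theta(x)$ equals the left endpoint of (7), so $\theta(x)$ and $\theta$ are point identified.*

*(ii) If $M\le2k-2$, then for every $J$ and for generic parameters satisfying Assumption 1, $\theta$ is not point identified. This holds even if the analyst imposes Assumption 1 and is told $(g,\pi_0,\pi_1)$.*

**Proof.** See Appendix A.3. ∎

In the setting of part (i), Assumption 1 also makes Assumption 2 testable. We have $a_0=h_0$, while $a_1$ is the average of the $g_l$ with the identified weights $\pi_1(l)\phi_0(l)/\phi_1(l)$.

Without Assumption 1, the lower endpoint of (7) is positive as soon as any type is searched more readily when perceived as minority. The upper endpoint is one when $\phi_0(l)+\phi_1(l)\le1$ for all $l$, as will be usual for traffic stops.

**Example 2** Keep the minority and White hit rates used above, and replace Assumption 2 by Assumption 5. Let the second officer's search rates in the three contexts be $(0.12,0.15,0.20)$ for minority motorists and $(0.075,0.10,0.125)$ for White motorists. The three equations (6) have rank three. They give $\phi_1=(0.1,0.3)$ and $\phi_0=(0.05,0.15)$ in each context. Under Assumption 1, exactly half of this officer's minority searches are due to race.

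If the White search rates were twice as large, the same calculation would give $\phi_0=\phi_1$ and $\theta(x)=0$. The hit rates would be unchanged, and the disparity between them would be due entirely to inframarginality. An analyst relying on Assumption 2 would still report at least $1/7$ in the central cell.

## 6 Discussion

### 6.1 Related Work

**Bounds from hit rates.** OT sharpens a bound of Knox et al. (2020), for which Cohen (2021) develops a sensitivity analysis. OT's Appendix B.2 already observes that a floor on the success of discriminatory searches raises the bound, but there the analyst must supply the floor. Proposition 2 obtains the whole risk distribution from data. Given that distribution, the trimming argument follows Horowitz and Manski (1995) and Lee (2009), and its dual form is familiar from Rockafellar and Uryasev (2000). Likewise, (7) applies the bounds of Tian and Pearl (2000) within each type. Recent extensions of those bounds (Shu and Li, 2026) take the interventional probabilities as inputs. The difficulty here is to identify them.

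**Latent variables and proxies.** The idea that a binary variable can label many latent types is due to Hu (2008) and Hu and Schennach (2008), and is related to Kruskal's (1977) theorem (Allman et al., 2009). Kuroki and Pearl (2014) and Deaner (2023) use such decompositions for causal identification. If officers were randomly assigned and $c_{jz}$ were constant, the probabilities of a hit and of a miss per stop would form an array of rank at most $k$. Those methods would then apply with only $k$ officers and $k$ contexts.

In the present model each cell of that array is multiplied by its own unknown factor. Officer and context are then not independent given type, and the array need not have low rank. Proposition 1 works from the ratio (3) alone and finds the exact size of square table that this requires. Equation (6) resembles the equation for reciprocal selection probabilities in d'Haultfœuille (2010). Here the comparison between races eliminates the unknown $c_{jz}$.

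**Projective reconstruction.** Equation (3) can be read as $J$ projections of $M$ points in $\mathbb P^{k-1}$ to a line. Hartley and Schaffalitzky (2009) and Ito et al. (2017) recover generic projections from their whole joint image, or from enough correspondences to determine a Grassmann tensor. Lemma 3 below is a version of their theorem, with a short proof for this setting. The reduction to $2k-1$ points, which is optimal for square tables, is not something I have found in that literature.

**Other outcome tests.** Threshold tests also infer latent risk distributions from variation across locations or contexts, using parametric families and threshold rules (Simoiu et al., 2017; Yuan and Ye, 2026). Anwar and Fang (2006) and Arnold et al. (2018) compare decision-makers who face comparable cases. Gaebler and Goel (2025) obtain the direction of discrimination under a likelihood ratio ordering. These approaches do not target $\theta$, and their assumptions are not nested with mine.

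### 6.2 Future Work

The limit on the number of types plays the role of a completeness condition. The data can show that $k$ is too small, but cannot exclude finer types. If every type were split according to $Y^*$, Assumption 4 would still hold, all risks would be zero or one, and (5) would reduce to (2). The gain over OT therefore rests on the judgment that race-dependent decisions use no information about contraband beyond the $k$ types. A sensitivity analysis between these extremes would be useful.

The constant in (4) can also be large, for instance when officers are alike or risks are close. I have not reanalyzed the Washington data, where discretionary searches are few. An application would need groups of officers within which Assumption 4 is credible, and inference that remains valid near the exceptional parameter values.

## 7 Conclusion

A binary outcome need not confine the outcome test to one-sided conclusions. With $k$ risk types and no three-way interaction, hit rates from $2k-1$ officers in $2k-1$ contexts generically identify the distribution of risk. This strictly raises every positive lower bound given by OT's two main propositions. With proportional search propensities and no anti-White bias, the same design generically identifies the share of minority searches caused by race, without a limit on inframarginality.

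## References

Allman, E. S., C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Anwar, S. and H. Fang (2006). An alternative test of racial prejudice in motor vehicle searches: Theory and evidence. *American Economic Review* 96.

Arnold, D., W. Dobbie and C. S. Yang (2018). Racial bias in bail decisions. *Quarterly Journal of Economics* 133.

Becker, G. S. (1971). *The Economics of Discrimination*, 2nd ed. University of Chicago Press.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Cohen, E. (2021). Sensitivity analysis for outcome tests with binary data. Working paper.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

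Gaebler, J. D. and S. Goel (2025). A simple, statistically robust test of discrimination. *PNAS* 122.

Hartley, R. and F. Schaffalitzky (2009). Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision* 83.

Horowitz, J. L. and C. F. Manski (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Ito, A., M. Miura and K. Ueda (2017). Projective reconstruction in algebraic vision. arXiv:1710.06205.

Knowles, J., N. Persico and P. Todd (2001). Racial bias in motor vehicle searches: Theory and evidence. *Journal of Political Economy* 109.

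Knox, D., W. Lowe and J. Mummolo (2020). Administrative records mask racially biased policing. *American Political Science Review* 114.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications* 18.

Kuroki, M. and J. Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. *Review of Economic Studies* 76.

OT. Manuscript on a nonparametric causal framework for the outcome test, with an application to the Washington State Patrol. The author and title were omitted from the copy available to me.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

Shu, X. and A. Li (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

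Simoiu, C., S. Corbett-Davies and S. Goel (2017). The problem of infra-marginality in outcome tests for discrimination. *Annals of Applied Statistics* 11.

Tian, J. and J. Pearl (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28.

Yuan, J. and X. Ye (2026). The cross-context threshold test: Detecting discrimination under environmental shifts. arXiv:2611.28259.

## A Proofs

### A.1 Proof of Proposition 1

Write $n=k-1$. The normalized parameters are recovered from $\pi$ by
$$w_{zl}=\frac{\pi_{1z}(l)}{\pi_{1z}(k)},\qquad b_{jl}=\frac{\pi_{j1}(l)}{\pi_{j1}(k)\,w_{1l}}.$$
So $\mathcal P$ is an embedded semialgebraic manifold of dimension $N$, with coordinates $(g,b,w)$. By continuity of these formulas, $\mathcal P$ is relatively open in $\overline{\mathcal P}$.

I use the following standard facts (Bochnak et al., 1998, Sections 2.2 and 2.8):

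- Sets defined by polynomial inequalities and quantifiers are semialgebraic.
- A semialgebraic map does not increase dimension, and an injective one preserves it.
- A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- A semialgebraic subset of $\mathbb R^N$ with empty interior has dimension less than $N$ and measure zero.

For $h\in\mathbb R^J$, let $K(g,b;h)$ be the $J\times k$ matrix with entries $b_{jl}(g_l-h_j)$. If $h_z$ is column $z$ of $H(\psi)$, then (3) gives
$$K(g,b;h_z)\,w_z=0,\qquad \frac{\partial H_{jz}}{\partial w_{zl}}=\frac{K(g,b;h_z)_{jl}}{\sum_i b_{ji}w_{zi}}. \tag{8}$$
By the second identity, wherever $dH$ is injective the first $n$ columns of $K(g,b;h_z)$ are independent. At such points, $(g,b)$ and $h_z$ determine the normalized $w_z$.

Lemmas 1 and 2 show that $M-1$ contexts leave finitely many candidates for $(g,b)$. Lemma 3 shows that one more context eliminates the false ones.

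**Lemma 1** *If $J\ge2n+1$ and $M\ge2n$, then $dH$ is injective outside the zero set of a nonzero polynomial.*

**Proof.** For $\alpha\in\mathbb R$, $E\in\mathbb R^{n\times n}$ and $u_j,v_z\in\mathbb R^n$, consider the auxiliary table
$$\Psi_{jz}=\alpha+\frac{u_j^\top v_z}{1+u_j^\top Ev_z}.$$
It has $N+n^2$ parameters. At $E=0$, its derivative in the direction $(\dot\alpha,\dot E,\dot u,\dot v)$ is
$$\dot\alpha+\dot u_j^\top v_z+u_j^\top\dot v_z-Q(u_j,v_z),\qquad Q(u,v)=(u^\top v)(u^\top\dot Ev). \tag{9}$$

Let the $u_j$ include $e_1,\dots,e_n$, $2e_1,\dots,2e_n$ and $3e_1$, where the $e_i$ are the coordinate vectors. Let the $v_z$ include $f_1,\dots,f_n$ and $2f_1,\dots,2f_n$, where the $f_l$ form a basis and have no zero coordinates.

Suppose (9) vanishes in every cell. Subtract twice the column of $f_l$ from the column of $2f_l$, which removes the $\dot u$ terms. Then subtract $a$ times the row of $e_i$ from the row of $ae_i$, which removes the $\dot v$ terms. Since $Q$ is homogeneous of degree two in each argument, what remains is
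$$(a-1)\{\dot\alpha-2a\,Q(e_i,f_l)\}=0.$$
Taking $i=1$ with $a=2$ and $a=3$ gives $\dot\alpha=0$. Taking $a=2$ then gives $e_i^\top\dot Ef_l=0$ for all $i$ and $l$, so $\dot E=0$.

Let $\mathbf U$ and $\mathbf V$ have rows $u_j^\top$ and $v_z^\top$. Both have rank $n$. The remaining equation is $\dot{\mathbf U}\mathbf V^\top+\mathbf U\dot{\mathbf V}^\top=0$, and its solutions are $\dot{\mathbf U}=\mathbf UA$, $\dot{\mathbf V}=-\mathbf VA^\top$ with $A\in\mathbb R^{n\times n}$. The kernel of $d\Psi$ thus has dimension $n^2$, and its rank is $N$. Because $\Psi$ is rational, the rank is at least $N$ on an open dense set.

Choose a point of that set at which $E=T\operatorname{diag}(\lambda)T^{-1}$ has distinct nonzero real eigenvalues and $T^\top u_1$ has no zero coordinate. Near it, $T$ and $\lambda$ can be chosen smoothly. Put $g_k=\alpha$ and $b_{jk}=w_{zk}=1$, and for $l\le n$ put
$$g_l=\alpha+\frac1{\lambda_l},\qquad b_{jl}=\frac{(T^\top u_j)_l}{(T^\top u_1)_l},\qquad w_{zl}=\lambda_l\,(T^\top u_1)_l\,(T^{-1}v_z)_l.$$
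Substitution shows that the ratio in (3) equals $\Psi_{jz}$. So $\Psi$ factors locally through the rational map (3), extended to normalized parameters of any sign and order. Some $N\times N$ minor of the Jacobian of (3) is therefore a nonzero rational function. ∎

Let $\mathcal P^\circ$ be the set of points of $\mathcal P$ at which $dH$ is injective and every $k\times k$ minor of the $J\times k$ matrix $b$ is nonzero.

**Lemma 2** *If $J\ge2n+1$ and $M\ge2n$, then for generic $\psi$ the set $\{\psi'\in\overline{\mathcal P}:H(\psi')=H(\psi)\}$ is a finite subset of $\mathcal P^\circ$.*

**Proof.** Let $\Sigma=\overline{\mathcal P}\setminus\mathcal P^\circ$. By Lemma 1 and the facts above, $\Sigma$ has dimension less than $N$, and hence so does $H(\Sigma)$.

On $\mathcal P^\circ$ the map $H$ is locally injective, so every nonempty open semialgebraic subset has an image of dimension $N$. The semialgebraic set $\{\psi\in\mathcal P^\circ:H(\psi)\in H(\Sigma)\}$ therefore has empty interior and is null.

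For any other $\psi\in\mathcal P^\circ$, the set in the lemma avoids $\Sigma$. It is compact, and its points are isolated by local injectivity. Hence it is finite. ∎

**Lemma 3** *Let $J\ge k+1$. Let $g,g'$ be strictly increasing, and let $b,b'$ be positive and normalized, with all $k\times k$ minors nonzero. Put $h_j(w)=\sum_lg_lb_{jl}w_l/\sum_lb_{jl}w_l$. If $K(g',b';h(w))$ has rank less than $k$ for a set of normalized $w$ of positive measure, then $(g',b')=(g,b)$.*

**Proof.** The $k\times k$ minors of $K(g',b';h(w))$ are rational in $w$ and invariant to its scale. They therefore vanish at every $w\in\mathbb R^k$ where $h(w)$ is defined.

At the coordinate vector $w=e_l$, every $h_j$ equals $g_l$, and the matrix is $b'\operatorname{diag}(g'_1-g_l,\dots,g'_k-g_l)$. Since $b'$ has rank $k$, $g_l$ is an entry of $g'$. This holds for all $l$, so $g'=g$.

Let $\beta_l$ and $\beta'_l$ be the columns of $b$ and $b'$, with spans $\mathcal B$ and $\mathcal B'$. Let $\Delta_l$ be the $J\times J$ diagonal matrix with entries $b'_{jl}/b_{jl}$. For $i\ne l$ and $w=e_l+\varepsilon e_i$,
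$$h_j(w)=g_l+\varepsilon(g_i-g_l)\,b_{ji}/b_{jl}+O(\varepsilon^2).$$
Divide column $l$ of $K(g,b';h(w))$ by $\varepsilon$ and let $\varepsilon\to0$. This column tends to $(g_l-g_i)\Delta_l\beta_i$. The other columns tend to the independent vectors $(g_a-g_l)\beta'_a$, $a\ne l$. The limiting matrix has rank less than $k$, so $\Delta_l\beta_i\in\mathcal B'$.

Also $\Delta_l\beta_l=\beta'_l$. Thus $\Delta_l\mathcal B=\mathcal B'$ for every $l$. The normalization gives $\Delta_k=I$, so $\mathcal B'=\mathcal B$, and $\Delta_lb=bT_l$ for some $k\times k$ matrix $T_l$.

Row $j$ of $b$ is then a left eigenvector of $T_l$ with eigenvalue $(\Delta_l)_{jj}$. The first $k$ rows form a basis, and row $k+1$ is a combination of them with no zero coefficient. Their eigenvalues must therefore coincide. So $T_l$ is scalar, and hence so is $\Delta_l$. Since $b_{1l}=b'_{1l}=1$, we get $\Delta_l=I$. ∎

**Part (i).** Let $J,M\ge2n+1$, so that also $J\ge k+1$. Apply Lemma 2 to the first $M-1$ contexts. For generic $(g,b,w_1,\dots,w_{M-1})$, only finitely many pairs $(g',b')$ fit those columns, and in each of them all $k\times k$ minors of $b'$ are nonzero.

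By (8), a pair can also fit the last column only if $K(g',b';h(w_M))$ has rank less than $k$. By Lemma 3, for almost every $w_M$ this excludes every pair except $(g,b)$. The set of $\psi$ for which another pair fits is semialgebraic, and so it is null by Fubini's theorem.

Now remove also the null set given by Lemma 2 for all $M$ contexts. Then $\psi\in\mathcal P^\circ$, and any $\psi'\in\overline{\mathcal P}$ with the same table lies in $\mathcal P$. It has $(g',b')=(g,b)$ by the preceding paragraph, and $w'=w$ by (8). So $\psi'=\psi$.

Because $dH$ is injective at $\psi$, inequality (4) holds on a neighborhood of $\psi$ that is open in $\overline{\mathcal P}$. On the compact complement, $\|H(\psi')-H(\psi)\|$ has a positive minimum and $\|\psi'-\psi\|$ is bounded. This proves (4). A model with fewer types is a point of $\overline{\mathcal P}$ with tied risks, so it differs from $\psi$ and cannot fit.

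**Part (ii).** We have $JM-N=(J-n)(M-n)-n^2-1$, which is negative under the stated condition. The rank of $dH$ takes its maximum on an open set of full measure, and this maximum is at most $JM<N$. By the constant rank theorem, the level set of $H$ through each point of that open set has positive dimension. ∎

### A.2 Proof of Proposition 2

**Validity.** Fix a cell. There is nothing to prove if $\theta(x)=1$, so suppose $\theta(x)<1$. Let $q$ be the distribution of $L$ among always-searched White motorists. By (1), $(1-\eta)q\le\pi_0$. By Assumption 3, $a_0=\sum_lq(l)g_l$. Hence $a_0\in[\mu^-,\mu^+]$, and (1) gives $a_1\in[\underline a,\overline a]$.

Let $\nu(l)=\Pr(L=l,\mathrm{AS}\mid D=1,R=1,X=x)$. Then $0\le\nu\le\pi_1$, the total mass of $\nu$ is $1-\theta(x)$, and its mean risk is $a_1$. For $t<\underline a$,
$$(1-\theta(x))(\underline a-t)\ \le\ \sum_l\nu(l)(g_l-t)\ \le\ E(G-t)_+. \tag{10}$$
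In the same way, $(1-\theta(x))(t-\overline a)\le E(t-G)_+$ for $t>\overline a$. So $\theta(x)\ge\theta_*(x)$. The argument shows that any $\nu\le\pi_1$ with mean risk in $[\underline a,\overline a]$ has mass at most $1-\theta_*(x)$.

**Sharpness.** I first find such a $\nu$ with mass exactly $1-\theta_*(x)$. If $h_1\in[\underline a,\overline a]$, take $\nu=\pi_1$.

If $h_1<\underline a$, note that $\underline a\le h_0<g_k$. Remove mass from $\pi_1$ continuously, lowest risks first. The mean of the remainder moves continuously from $h_1$ to $g_k$, so it equals $\underline a$ for some remainder $\nu$. Let $t$ be the lowest risk in the support of $\nu$. The support includes $g_k>\underline a$, so $t<\underline a$. Moreover, $\nu$ equals $\pi_1$ above $t$ and vanishes below $t$. Both inequalities in (10) are then equalities, with the mass of $\nu$ in place of $1-\theta(x)$. So that mass is $1-\theta_*(x)$.

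The case $h_1>\overline a$ is symmetric, using $\overline a\ge h_0>g_1$.

Let $a_1$ be the mean risk of $\nu$, and put $a_0=\max\{a_1,\mu^-\}$. Then $a_0\in[\mu^-,\mu^+]$ and $(1-\rho)a_0\le a_1\le a_0$. By convexity, some probability vector $q$ with $(1-\eta)q\le\pi_0$ has mean risk $a_0$.

Fix $\tau\in[0,1]$. Keep the law of $(R,X,L,D)$, and assign the counterfactual decision as follows:

- A searched minority motorist of type $l$ has $D(0)=1$ with probability $\tau\nu(l)/\pi_1(l)$.
- A searched White motorist of type $l$ has $D(1)=1$ with probability $(1-\eta)q(l)/\pi_0(l)$.
- An unsearched motorist has $D(0)=D(1)=0$.

Draw $Y^*$ as a Bernoulli variable with mean $g_L$, independently of everything else given $L$. This is an instance of the causal model with $V=(X,L,D(0),D(1))$. It reproduces the observed law and satisfies Assumptions 3 and 4 and restriction (1). When $\eta=\rho=0$, it satisfies Assumptions 1 and 2.

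In this model $\theta(x)=1-\tau(1-\theta_*(x))$, which covers $[\theta_*(x),1]$ as $\tau$ varies. The construction is made separately in each cell, which gives the identified set for $\theta$.

**Comparison with OT.** For any feasible $q$, the nonnegative vector $\pi_0-(1-\eta)q$ has mass $\eta$. Since risks lie in $[0,1]$,
$$\mu^-\ge\frac{h_0-\eta}{1-\eta},\qquad 1-\mu^+\ge\frac{1-h_0-\eta}{1-\eta}.$$
The choices $t=0$ and $t=1$ in (5) give the ratios $h_1/\underline a$ and $(1-h_1)/(1-\overline a)$. By the display, these are at most the corresponding ratios in (2). Hence $\theta_*(x)\ge\theta_{\rm OT}(x)$.

Suppose $\theta_{\rm OT}(x)>0$ and the hit ratio attains the minimum in (2). Then $0<g_1<h_1<\underline a$, and the choice $t=g_1$ gives
$$\frac{h_1-g_1}{\underline a-g_1}<\frac{h_1}{\underline a}.$$
If the miss ratio attains the minimum, then $\overline a<h_1<g_k<1$, and $t=g_k$ gives $(g_k-h_1)/(g_k-\overline a)<(1-h_1)/(1-\overline a)$. In both cases $\theta_*(x)>\theta_{\rm OT}(x)$. ∎

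### A.3 Proof of Proposition 3

Fix an officer $j$, and let $P_r$ be the $M\times k$ matrix with rows $p_{rjz}$. As $w$ varies, the rows of $P_0$ and $P_1$ range independently over the open simplex. Vectors $(p_0,-p_1)$ built from two such rows span the zero-sum hyperplane of $\mathbb R^{2k}$, and vectors $p_0-p_1$ span that of $\mathbb R^k$. Minors are rational functions of the parameters, so generically
$$\operatorname{rank}(P_0,\,-P_1)=\min\{M,2k-1\},\qquad \operatorname{rank}(P_0-P_1)=\min\{M,k-1\}. \tag{11}$$

**Part (i).** For each race, the map from $(g,m,w,d,c)$ to the normalized coordinates of $\mathcal P$ is a submersion, so the preimage of a null set is null. By Proposition 1, $(g,\pi_0,\pi_1)$ is generically identified. The ordering of the risks aligns the types across races.

By (6), in any model that fits the data, the reciprocals of $(d_{0j},d_{1j})$ solve
$$s_{0jz}\,\pi_{0jz}^\top y_0=s_{1jz}\,\pi_{1jz}^\top y_1,\qquad z=1,\dots,M,$$
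a system whose coefficients are identified. Substitute $y_{rl}=v_{rl}/d_{rjl}$, using the true $d$. The system becomes $P_0v_0=P_1v_1$. Constant vectors $(v_0,v_1)$ solve it, and by (11) they are the only solutions.

So $(d_{0j},d_{1j})$ is identified up to one common factor. By (6), $c_{jz}$ is identified up to the reciprocal factor. Hence $\phi_{rjz}(l)=c_{jz}d_{rjl}$ is identified, and so is $p_{rjz}(l)=s_{rjz}\pi_{rjz}(l)/\phi_{rjz}(l)$.

Among minority stops of type $l$ in a cell, $D(0)$ and $D(1)$ are Bernoulli variables with means $\phi_0(l)$ and $\phi_1(l)$. As their coupling varies, $\Pr(D(1)=1,D(0)=0)$ takes exactly the values in
$$\big[(\phi_1(l)-\phi_0(l))_+,\ \min\{\phi_1(l),1-\phi_0(l)\}\big].$$
With $Y^*$ drawn independently given $L$, every choice of couplings satisfies Assumptions 3–5 and gives the same observed law. Dividing by $\phi_1(l)$ and averaging over $\pi_1$ gives (7). Under Assumption 1 the probability equals $\phi_1(l)-\phi_0(l)\ge0$, which gives the left endpoint.

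**Part (ii).** Generic parameters satisfying Assumption 1 have $d_{0jl}<d_{1jl}$ for all $j$ and $l$. For the fixed officer $j$, take any $(v_0,v_1)$ with $P_0v_0=P_1v_1=:\xi$, and set
$$m'_{rjl}=m_{rjl}(1+\varepsilon v_{rl}),\qquad d'_{rjl}=\frac{d_{rjl}}{1+\varepsilon v_{rl}},\qquad c'_{jz}=c_{jz}(1+\varepsilon\xi_z).$$
Leave all other parameters unchanged. For small $|\varepsilon|$ these parameters are admissible and $d'_{0jl}<d'_{1jl}$, so the decisions can be coupled to satisfy Assumption 1.

We have $p'_{rjz}(l)=p_{rjz}(l)(1+\varepsilon v_{rl})/(1+\varepsilon\xi_z)$, and therefore $p'_{rjz}(l)\phi'_{rjz}(l)=p_{rjz}(l)\phi_{rjz}(l)$. The observed law and $(g,\pi_0,\pi_1)$ are unchanged. It remains to show that $\theta$ changes for some choice of $(v_0,v_1)$.

Define $\zeta\in\mathbb R^k$ by
$$\zeta_l=\frac{d_{0jl}}{d_{1jl}}\sum_z\Pr(X=(j,z)\mid D=1,R=1)\,\pi_{1jz}(l).$$
Under Assumption 1, $\theta(x)=1-\sum_l\pi_1(l)\,d_{0jl}/d_{1jl}$. So the derivative of $\theta$ at $\varepsilon=0$ is $\zeta^\top(v_0-v_1)$. It vanishes for all admissible $(v_0,v_1)$ only if $(\zeta,-\zeta)$ lies in the row space of $(P_0,-P_1)$, that is, only if
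$$\zeta\in W:=\{P_0^\top\gamma:\ \gamma\in\mathbb R^M,\ (P_0-P_1)^\top\gamma=0\}.$$
By (11) and $M\le2k-2$,
$$\dim W\le M-\min\{M,k-1\}\le k-1.$$

The subspace $W$ depends only on $(m,w)$. The vector $\zeta$ is the coordinatewise product of $d_{0j}$ with a positive vector that does not depend on $d_{0j}$. Hence $\zeta\notin W$ for almost every $d_{0j}$. For such parameters, some perturbation changes $\theta$ while preserving the observed law and $(g,\pi_0,\pi_1)$. ∎
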